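# Short proofs for lift-and-project commutative maps and the matching lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong and Tunçel characterized the linear maps that commute with the Lovász–Schrijver liftings $M_0$, $M$ and $M_+$. We prove this characterization for all three liftings at once, by substituting 0-1 matrices of rank one. For $M$ and $M_+$, the criterion has to be read modulo skew-symmetric matrices; a coordinate flip shows that it is false otherwise. We also give a direct proof of their principal application, the Stephen–Tunçel bound: the degree relaxation of the matching polytope of the $(2k+1)$-clique has $N_+$-rank at least $k$. The certificate is written as an explicit sum of squares over 4-cycles, so the proof needs neither eigenvalues nor commutative maps.

*MSC:* 90C10; 90C22; 90C27

*Keywords:* Lift-and-project; Semidefinite lifting; Commutative map; Matching polytope

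## 1. Introduction

The procedures of Lovász and Schrijver [9] tighten a relaxation of a 0-1 program by lifting it to a cone of matrices and projecting back. The number of rounds needed to reach the integral hull is the *rank* of the relaxation. A lower bound on the rank calls for a certificate matrix in every round. For the semidefinite procedure $N_+$, the hard part is usually to show that these matrices are positive semidefinite.

Stephen and Tunçel [12] proved that the matching polytope of the $(2k+1)$-clique requires $k$ rounds, starting from the degree constraints. Aguilera et al. [1] found a second proof, based on work of Doob [4]. Both proofs analyze the spectrum of the certificate (see [7, Remark 14]). Au et al. [2] treat hypergraph matchings through association schemes. Grigoriev [6] and Potechin [11] prove lower bounds for odd cliques in the sum-of-squares system, with heavier tools. Polytopes in $[0,1]^d$ of $N_+$-rank $d$ are due to Cook and Dash [3] and Goemans and Tunçel [5].

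Hong and Tunçel [7] organized such bounds around linear maps that commute with the liftings. Their main theorem [7, Theorem 3] characterizes these maps, and their main application [7, Section 4.1] is the matching bound. We simplify both proofs.

- The necessity proof in [7] takes a separating matrix and uses it to perturb a relative interior point of a full-dimensional lifted cone. The existence of that cone is asserted there, and the cases $M_0$ and $M_+$ are left to the reader. Here, one substitution replaces these steps and covers all three liftings.
- The matching proof in [7] builds the certificates recursively from embeddings. It needs a lemma on two-level embeddings and the eigenvalues of an $11\times11$ base matrix. Here, the certificate is positive semidefinite by its definition. What remains is to count the 4-cycles through two given edges.

Section 2 fixes the notation. Section 3 proves the characterization and explains the correction that its printed statement needs. Section 4, which is independent of Section 3, proves the three lower bounds worked out in [7]. No proof relies on a result of the cited papers.

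## 2. The lift-and-project operators

Let $d\ge1$, let $e_0,\dots,e_d$ be the unit vectors of $\mathbb R^{d+1}$, and put $f_i:=e_0-e_i$. For $S\subseteq\{1,\dots,d\}$, write
$$\chi_S:=e_0+\sum_{i\in S}e_i .$$
The homogenization of a convex set $P\subseteq[0,1]^d$ is the cone $K$ generated by the vectors $(1,x)$, $x\in P$. The vectors $\chi_S$ lying in $K$ generate the cone $K_{\mathrm I}$. The homogenization of the cube is $Q=\{x:0\le x_i\le x_0,\ 1\le i\le d\}$. A star denotes the dual cone, so $Q^*$ is generated by $e_1,\dots,e_d,f_1,\dots,f_d$.

For convex cones $K_1,K_2\subseteq\mathbb R^{d+1}$, consider the following conditions on a square matrix $Y$ of order $d+1$:
$$e_i^{\mathrm T}Yf_i=0\qquad\forall i\in\{1,\dots,d\},\tag{1}$$
$$a^{\mathrm T}Yb\ge0\qquad\forall a\in K_1^*,\ b\in K_2^*.\tag{2}$$
Condition (1) says that $\operatorname{diag}(Y)=Ye_0$. As in [7], $M_0(K_1,K_2)$ is the set of matrices satisfying (1) and (2). Its symmetric members form $M(K_1,K_2)$, and its symmetric positive semidefinite members form $M_+(K_1,K_2)$. We write $M_\sharp$ for any of the three, and define the convex cone
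$$N_\sharp(K_1,K_2):=\{Ye_0:Y\in M_\sharp(K_1,K_2)\}.$$

Put $N_+^0(K):=K$ and $N_+^t(K):=N_+(N_+^{t-1}(K),Q)$. The rank $r_+(P)$ is the least $t$ with $N_+^t(K)\subseteq K_{\mathrm I}$. By the description of $Q^*$, we have $v\in N_+^t(K)$ as soon as some symmetric positive semidefinite $Y$ satisfies
$$\operatorname{diag}(Y)=Ye_0=v,\qquad Ye_i,\ Yf_i\in N_+^{t-1}(K)\quad\forall i\in\{1,\dots,d\}.\tag{3}$$

Matrices carry the inner product $\langle A,Y\rangle:=\operatorname{trace}(A^{\mathrm T}Y)$, for which $\langle ab^{\mathrm T},Y\rangle=a^{\mathrm T}Yb$. Let
$$D:=\operatorname{span}\{e_if_i^{\mathrm T}:1\le i\le d\},\qquad \Lambda:=\{B:B^{\mathrm T}=-B\}.$$
Then (1) means $Y\perp D$, and symmetry means $Y\perp\Lambda$.

## 3. Commutative maps

### 3.1. The characterization

Let $L:\mathbb R^{d+1}\to\mathbb R^{m+1}$ be linear, where $m\ge1$ is arbitrary. A tilde marks the vectors $e_j,f_j,\chi_T$ of the target space.

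**Definition 1** (Hong and Tunçel [7]). The map $L$ is *$M_\sharp$-commutative* if
$$LM_\sharp(K_1,K_2)L^{\mathrm T}\subseteq M_\sharp(LK_1,LK_2)$$
for all closed convex cones $K_1,K_2\subseteq Q$.

For $j\in\{1,\dots,m\}$, put $A_j:=L^{\mathrm T}\tilde e_j\tilde f_j^{\mathrm T}L$. Condition (1) for the matrix $LYL^{\mathrm T}$ then reads
$$\langle A_j,Y\rangle=0\qquad\forall j\in\{1,\dots,m\}.\tag{4}$$

**Theorem 2.**

(a) *$L$ is $M_0$-commutative if and only if $A_j\in D$ for every $j$.*

(b) *For $M_\sharp\in\{M,M_+\}$, $L$ is $M_\sharp$-commutative if and only if $A_j\in D+\Lambda$ for every $j$.*

**Proof.** *Sufficiency* (as in [7]). Let $Y\in M_\sharp(K_1,K_2)$. Then $Y\perp D$, and in case (b) also $Y\perp\Lambda$, so (4) holds. Since $L^{\mathrm T}$ maps $(LK_i)^*$ into $K_i^*$, the matrix $LYL^{\mathrm T}$ satisfies (2) for $LK_1,LK_2$. It is symmetric, or positive semidefinite, whenever $Y$ is.

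*Necessity.* Fix $j$ and put
$$B:=A_j+\sum_{i=1}^d(A_j)_{ii}\,e_if_i^{\mathrm T}.$$
Thus $B-A_j\in D$, and $B_{ii}=0$ for $i\ge1$.

For $S\subseteq T$, the matrix $Y=\chi_S\chi_T^{\mathrm T}$ lies in $M_0(Q,Q)$: (1) holds because $S\setminus T$ is empty, and (2) holds because $\chi_S,\chi_T\in Q$. If $S=T$, it lies in $M_+(Q,Q)$. So commutativity gives, by (4) and $Y\perp D$,
$$\chi_S^{\mathrm T}B\chi_T=0\tag{5}$$
for all $S=T$ in case (b), and for all $S\subseteq T$ in case (a).

Taking $S=T$ equal to $\emptyset$, $\{i\}$ and $\{i,l\}$ in turn, we get
$$B_{00}=0,\qquad B_{0i}+B_{i0}=0,\qquad B_{il}+B_{li}=0 .$$
Hence $B\in\Lambda$, which proves (b). In case (a), the pairs $(S,T)=(\emptyset,\{l\})$ and $(\{i\},\{i,l\})$ then give $B_{0l}=0$ and $B_{il}=0$. Hence $B=0$. □

The matrices $\chi_S\chi_S^{\mathrm T}$ are the usual certificates of integral points [9], [5, Section 2]. Evaluating a quadratic form on sets of size at most two is the standard way to find the dimension of the Boolean quadric polytope [10]. Here it also gives the criterion a geometric meaning.

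**Corollary 3.** *For $M_\sharp\in\{M,M_+\}$, $L$ is $M_\sharp$-commutative if and only if each $L\chi_S$ is a scalar multiple of some $\tilde\chi_T$. It suffices to check the sets with $|S|\le2$.*

**Proof.** For $y=L\chi_S$ we have $\chi_S^{\mathrm T}A_j\chi_S=y_j(y_0-y_j)$. These numbers all vanish exactly when $y$ is a multiple of some $\tilde\chi_T$. They vanish for every $S$ if all $A_j$ lie in $D+\Lambda$. Conversely, the proof above derived $A_j\in D+\Lambda$ from their vanishing for $|S|\le2$. □

### 3.2. Relation to the original statements

The following remarks are not used in any proof.

**Remark 4.** In [7, Theorem 3], the criterion is printed as $A_j\in D$ for all three liftings. Theorem 2 contains its sufficiency in all three cases and its necessity for $M_0$. For $M$ and $M_+$, literal necessity is false.

Indeed, take $d=m=1$ and the flip $\Phi(x_0,x_1):=(x_0,x_0-x_1)$. Then $A_1=f_1e_1^{\mathrm T}\in e_1f_1^{\mathrm T}+\Lambda$, so $\Phi$ is $M$- and $M_+$-commutative. However, $A_1$ has a nonzero 0th row, and no member of $D$ has one.

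The criterion must therefore be understood as a relation between linear functionals on symmetric matrices, which is Theorem 2(b). The proof in [7] also needs this reading, since its separating matrix is symmetric.

**Remark 5.** The definition of $M_0$ often includes the further equation $Y^{\mathrm T}e_0=Ye_0$, so that (1) becomes $Y\perp D+D^{\mathrm T}$. The criterion is then $A_j\in D+D^{\mathrm T}$. Sufficiency follows as before, because this space is closed under transposition.

For necessity, we get $B\in\Lambda$ as before. For distinct $i,l\ge1$, take
$$Y=\chi_{\{i\}}\chi_{\{i\}}^{\mathrm T}+\chi_{\{l\}}\chi_{\{l\}}^{\mathrm T}+e_ie_l^{\mathrm T}.$$
This matrix is orthogonal to $D+D^{\mathrm T}$. It maps $e_i,e_l,f_i,f_l$ to $\chi_{\{i\}},\chi_{\{i,l\}},\chi_{\{l\}},\chi_\emptyset$, and the other generators of $Q^*$ to $0$ or $\chi_{\{i\}}+\chi_{\{l\}}$. So it satisfies (2) for $K_1=K_2=Q$, and (4) gives $B_{il}=0$. Therefore $B=\sum_iB_{i0}(e_if_i^{\mathrm T}-f_ie_i^{\mathrm T})\in D+D^{\mathrm T}$.

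**Remark 6.** A map is called $N_\sharp$-commutative in [7] if $LN_\sharp(K_1,K_2)\subseteq N_\sharp(LK_1,LK_2)$ for all closed convex cones $K_1,K_2\subseteq Q$. The only other theorem of that paper [7, Theorem 11] states that convex combinations preserve this property. It is not used in the applications there, and it fails for $N$ and $N_+$.

The identity and the flip $\Phi$ have the property, the latter because $\Phi Y\Phi^{\mathrm T}\tilde e_0=\Phi Ye_0$. Their average $L$ maps $Q$ onto the ray through $w=(1,\frac12)^{\mathrm T}$. For $Y\in M(LQ,LQ)$, condition (2) forces $Y=cww^{\mathrm T}$, and then (1) forces $c=0$. So $N(LQ,LQ)=\{0\}$, although $w=Le_0\in LN_+(Q,Q)$.

## 4. Direct proofs of the lower bounds

Each certificate below is a nonnegative combination of matrices $zz^{\mathrm T}$. It is therefore symmetric and positive semidefinite, and only (3) has to be checked.

### 4.1. Matching polytope

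Let $G=(V,E)$ be the clique on $2k+1$ nodes, $k\ge1$, and let $\delta(u)$ be the set of edges at the node $u$. Let $K$ be the homogenization of
$$P:=\{x\in\mathbb R^E:x\ge0,\ x(\delta(u))\le1\ \ \forall u\in V\}.$$

**Theorem 7** (Stephen and Tunçel [12]). *The vector $(1,\frac1{2k},\dots,\frac1{2k})^{\mathrm T}$ lies in $N_+^t(K)\setminus K_{\mathrm I}$ for $0\le t\le k-1$. In particular, $r_+(P)\ge k$.*

**Proof.** The edge coordinates of this vector sum to $k+\frac12$, while a matching has at most $k$ edges. So the vector is not in $K_{\mathrm I}$.

For a matching $F$ with $|F|\le k-1$, let $G_F$ be the clique on the $n=2k+1-2|F|$ nodes missed by $F$. Let $v^F$ equal $1$ in coordinate $0$ and on $F$, equal $1/(n-1)$ on the edges of $G_F$, and vanish elsewhere. Then $v^F(\delta(u))=1$ for every node $u$, so $v^F\in K$. We show by induction on $t$ that
$$v^F\in N_+^t(K)\qquad\text{whenever }|F|+t\le k-1.\tag{6}$$
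The theorem is the case $F=\emptyset$, and we have just settled $t=0$.

Let $t\ge1$, so that $n\ge5$. For each 4-cycle $C$ of $G_F$, regarded as a set of edges, let $z_C$ be alternately $+1$ and $-1$ along $C$ and zero in all other coordinates. Put
$$Y:=v^F(v^F)^{\mathrm T}+\frac1{(n-1)^2(n-3)}\sum_Cz_Cz_C^{\mathrm T}.\tag{7}$$
Then $Ye_0=v^F$. For an edge $p$ outside $G_F$, the column $Ye_p$ is $v^F$ if $p\in F$, and $0$ otherwise. For edges $p,q$ of $G_F$, the entries are as follows.

| Position of $p,q$ | 4-cycles through both | $(z_C)_p(z_C)_q$ | $Y_{qp}$ |
|---|---|---|---|
| equal | $(n-2)(n-3)$ | $+1$ | $\frac1{n-1}$ |
| one common node | $n-3$ | $-1$ | $0$ |
| disjoint | $2$ | $+1$ | $\frac1{(n-1)(n-3)}$ |

In every remaining coordinate $q$, including $q=0$, we have $Y_{qp}=v^F_q/(n-1)$. Thus
$$Ye_p=\frac1{n-1}\,v^{F\cup\{p\}}\qquad\text{for every edge }p\text{ of }G_F.$$
It follows that $\operatorname{diag}(Y)=v^F$ and, by induction, that $Ye_p\in N_+^{t-1}(K)$ for all $p\in E$.

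Finally, let $u$ be an endpoint of $p\in E$. The vector $e_0-\sum_{q\in\delta(u)}e_q$ is orthogonal to $v^F$ and to every $z_C$, so $Y$ annihilates it. Hence
$$Yf_p=\sum_{q\in\delta(u)\setminus\{p\}}Ye_q\in N_+^{t-1}(K).$$
This verifies (3) and proves (6). □

**Remark 8.** The certificate matrix and the passage to smaller cliques are not new. For $F=\emptyset$, (7) is the matrix built recursively in [7] to reprove the bound of [12]. Its entries are also the pseudo-moments of degree at most two in [11, Example 3.4]. The simplification comes from writing it in the form (7).

That form has relatives in the literature. Goemans and Tunçel [5, Section 4] build certificates by adding a positive semidefinite matrix to $vv^{\mathrm T}$. Alternating vectors of even cycles are familiar as eigenvectors of line graphs [4]. In statistics, the quadratic form of $\sum_Cz_Cz_C^{\mathrm T}$ appears, up to a positive factor, in the unbiased estimator of squared distance covariance. Huo and Székely [8, Theorem 3.8] express that estimator as an average over four-element subsets. We know of no earlier use of (7) for lift-and-project ranks.

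### 4.2. Knapsack polytope

The other two bounds worked out in [7] already have simple certificates [3,5]. We include them for completeness and claim no novelty.

Let $P:=\{x\in[0,1]^d:\sum_ix_i\ge\frac12\}$ and $w^S:=\chi_\emptyset+\sum_{i\in S}\chi_{\{i\}}$. We claim that $w^S\in N_+^t(K)$ whenever $|S|>t$. For $t=0$, this is the inequality $|S|\ge(|S|+1)/2$. For $t\ge1$, take
$$Y:=\chi_\emptyset\chi_\emptyset^{\mathrm T}+\sum_{i\in S}\chi_{\{i\}}\chi_{\{i\}}^{\mathrm T}.$$
Then $\operatorname{diag}(Y)=Ye_0=w^S$, $Yf_i=w^{S\setminus\{i\}}$, and $Ye_i\in\{0,\chi_{\{i\}}\}$. The point $\chi_{\{i\}}\in K$ survives every round, with certificate $\chi_{\{i\}}\chi_{\{i\}}^{\mathrm T}$. So (3) holds by induction.

The vector $w^{\{1,\dots,d\}}$ violates $\sum_{i\ge1}x_i\ge x_0$, which is valid for $K_{\mathrm I}$. Hence $r_+(P)\ge d$.

### 4.3. An $\ell_1$-ball without integral points

Let $P$ consist of all $x\in[0,1]^d$ with $\sum_{i\in S}x_i+\sum_{i\notin S}(1-x_i)\ge\frac12$ for every $S$. It has no 0-1 point, so $K_{\mathrm I}=\{0\}$.

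Let $v\in\{1\}\times\{0,\frac12,1\}^d$ and $H:=\{i:v_i=\frac12\}$. We claim that $v\in N_+^t(K)$ whenever $|H|>t$. For $t=0$, one coordinate in $H$ already contributes $\frac12$ to each constraint. For $t\ge1$, take, as in [5, Theorem 4.1],
$$Y:=vv^{\mathrm T}+\frac14\sum_{i\in H}e_ie_i^{\mathrm T}.$$
Then $\operatorname{diag}(Y)=Ye_0=v$. The vectors $Ye_i$ and $Yf_i$ are $\frac12(v\pm\frac12e_i)$ if $i\in H$, and are $0$ and $v$ in some order otherwise. So (3) holds by induction. Taking $H=\{1,\dots,d\}$ gives $r_+(P)\ge d$.

## 5. Conclusion

Both main results of [7] can be proved with matrices of rank one. Commutativity with $M_0$, $M$ or $M_+$, as defined in [7], is decided by the matrices $\chi_S\chi_T^{\mathrm T}$ with $S\subseteq T$ and $|T|\le2$. The matching certificate is a sum of one term for the fractional point and one term for each 4-cycle. Two questions remain:

- Do the certificates for hypergraph matchings in [2] have equally short decompositions?
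- Can products of alternating 4-cycles give an explicit sum-of-squares proof of the higher-degree bounds in [6,11]?
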